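# The 2 edge-disjoint paths polyhedron and the limits of compact hop-constrained formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear formulations for finding $K$ edge-disjoint paths of at most $L$ edges between two nodes of a complete undirected graph. Costs are non-negative and the constraints may not depend on them. A formulation may relax the hop limit to $\sigma L$ and lose a factor $\rho$ in cost. For every fixed $K\ge2$, we show that the threshold for compact formulations with constant $\rho$ is $\sigma=K$. If $\sigma>K$, a flow model suffices. If $\sigma<K$, if $L$ is large and the graph has at least $KL$ nodes, every formulation needs $2^{L^{\Omega(1)}}$ inequalities, even when $\rho$ is a small power of $L$. The main step concerns two disjoint paths with prescribed ends and no hop limit, a problem solvable in polynomial time. We prove that, for an absolute constant $\kappa>0$, approximating it on $n$ nodes within a factor $n^\kappa$ requires linear programs of size $2^{n^\kappa}$ for all large $n$.

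**Keywords** Network design, Hop constraints, Disjoint paths, Extended formulations

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with non-negative edge costs, an origin $o$ and a destination $d$. The $K$ edge-disjoint $L$-paths problem asks for a cheapest set of $K$ edge-disjoint $o$–$d$ paths, none of which has more than $L$ edges.

This is the single-demand case of hop-constrained survivable network design. Exact methods for the design problem attach a linear model of it to every demand [5]. One would therefore like a model that is small, strong and independent of the costs.

For $K=1$, the layered graph of Gouveia [13] provides such a model. For $L\le3$, complete descriptions for non-negative costs are due to Huygens et al. [14] and Bendali et al. [2]. Botton, Fortz and Gouveia [4] strengthened the layered model into a compact description for $K=2$, $L=3$ and arbitrary costs. It is natural to ask how far any such strengthening can go when $L$ is large.

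Li et al. [16] showed that the problem is then NP-hard already for $K=2$, so exact compact descriptions are not to be expected. In applications, however, the hop limit is a proxy for delay and can often be exceeded somewhat. A minimum-length flow exceeds it by a factor of at most $K$, and flows also give trade-offs between cost and length [16,17].

This paper shows that no compact linear model with a bounded cost gap improves on the factor $K$. We work in complete graphs, with non-negative costs and with constraints that are independent of the costs. For fixed $K\ge2$ and $\sigma<K$, large $L$ and at least $KL$ nodes, a model that relaxes the hop limit to $\sigma L$ needs $2^{L^{\Omega(1)}}$ inequalities (Theorem 2).

The bound is derived from the shortest two disjoint paths problem, in which two pairs of terminals are prescribed and there is no hop limit. We prove that this problem needs linear programs of size $2^{n^{\Omega(1)}}$, even for approximation within a small power of $n$ (Theorem 1). Björklund and Husfeldt [3] solved its unweighted version in randomized polynomial time. Zhao and Xiao [21] recently gave a deterministic polynomial algorithm for non-negative costs and any fixed number of pairs. Theorem 1 is thus a lower bound for a tractable problem, like the bound of Rothvoss [18] for matchings and unlike those of Fiorini et al. [8].

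The proof uses several known methods. We bound the non-negative rank of a slack matrix [20,6] that compares solutions with infeasible subgraphs, as in [10]. We approximate its rank-one terms by sums of functions of few variables, following [7,11,15]; our partitioning step comes from [11,12]. The hard instances hide the end of a linked list, an idea familiar from the Sink-of-DAG problem in proof complexity (see [9]).

Two ingredients are new. One is a drawing in which a linked list of detours carries the crossing of two plane curves to a hidden place. The other is an approximation lemma that works for planar graphs with random node labels.

Section 2 defines the formulations we consider, and Section 3 gives upper bounds. Section 4 constructs the valid inequalities behind the lower bound. Section 5 treats two paths with prescribed ends, and Section 6 returns to hop constraints.

## 2 Formulation

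From now on $G$ is the complete graph on $n$ nodes, and paths are simple. For $c\in\mathbb R^E_+$, let $\mathrm{opt}(c,L)$ be the minimum cost of $K$ edge-disjoint $o$–$d$ paths with at most $L$ edges each.

A *formulation* is a system of linear equations and inequalities in variables $x\in\mathbb R^E$ and any number of continuous auxiliary variables. Its *size* is its number of inequalities. We write $Q$ for the projection of its feasible set on the $x$ variables.

**Definition 1** Let $\sigma,\rho\ge1$. A formulation is a *$(\sigma,\rho)$-formulation* of the $K$ edge-disjoint $L$-paths problem if

1. $Q$ contains the incidence vector of every feasible solution;
2. $c^\top x\ge\mathrm{opt}(c,\sigma L)/\rho$ for all $x\in Q$ and all $c\in\mathbb R_+^E$.

We call $\sigma$ the *stretch* and $\rho$ the *gap*. A complete description of the polyhedron is a $(1,1)$-formulation. No assumption is made on symmetry, on the coefficients, or on the time needed to build the system.

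For the problem with prescribed ends, fix four distinct terminals $s_1,t_1,s_2,t_2$. A *pair* is the union of an $s_1$–$t_1$ path and an $s_2$–$t_2$ path.

**Definition 2** A formulation is a *$\rho$-formulation* of the two disjoint paths problem if

1. $Q$ contains the incidence vector of every node-disjoint pair;
2. for all $x\in Q$ and $c\in\mathbb R^E_+$, the value $\rho\,c^\top x$ is at least the minimum cost of an edge-disjoint pair.

This definition covers relaxations of both the node-disjoint and the edge-disjoint problem.

The *non-negative rank* $\mathrm{rk}_+(S)$ of a matrix $S$ is the least number of non-negative rank-one matrices whose sum is $S$.

**Lemma 1 (Yannakakis [20], see also [6])** *Let $Q$ be the projection of a formulation of size $R$. Let $x_j$ be points of $Q$, and let $c_i^\top x\ge\beta_i$ be inequalities valid for $Q$. Then the matrix $(c_i^\top x_j-\beta_i)_{i,j}$ has non-negative rank at most $R+1$.*

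*Proof* By Farkas' lemma, on the feasible set each function $c_i^\top x-\beta_i$ is a non-negative combination of the $R$ slacks and the constant $1$. Evaluate these $R+1$ functions at one feasible preimage of each $x_j$. □

## 3 Properties of flow formulations

Let (FLOW) be the following model. Non-negative variables $f_{ij}$ and $f_{ji}$ describe an $o$–$d$ flow of value $K$, and

$$x_{ij}=f_{ij}+f_{ji}\le1\quad(\{i,j\}\in E),\qquad\qquad \sum_{\{i,j\}\in E}x_{ij}\le KL .$$

Its size is $O(n^2)$. The next statement is the usual averaging argument.

**Proposition 1** *For every $\sigma>K$, (FLOW) is a $\bigl(\sigma,\frac{\sigma}{\sigma-K}\bigr)$-formulation.*

*Proof* Every feasible solution satisfies (FLOW). Conversely, take a solution of (FLOW) and cancel opposite flows. The result is a convex combination of $0/1$ flows of value $K$, each containing $K$ edge-disjoint $o$–$d$ paths. These flows have at most $KL$ edges on average, so those with at most $\sigma L$ edges have total weight at least $1-K/\sigma$. Each of them costs at least $\mathrm{opt}(c,\sigma L)$. □

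The linear relaxation of the layered model in [4] has the same guarantee, because summing its flows over the layers gives a solution of (FLOW).

For small hop limits, colour coding [1] gives a $(1,1)$-formulation of size $2^{O(KL)}n^{O(1)}$. Take $2^{O(KL)}\log n$ colourings of $E$ with $KL$ colours, such that every set of at most $KL$ edges receives distinct colours in one of them. For each colouring, form the acyclic network that builds the $K$ paths edge by edge and records the colours already used. Unit flows in the parallel union of these networks form the required model.

Hence, for fixed $K$, a superpolynomial lower bound requires both $\sigma\le K$ and a hop limit that is more than logarithmic in $n$.

## 4 Valid inequalities for two disjoint paths

An *obstruction* is a graph that contains the four terminals but no edge-disjoint pair. If $H\subseteq G$ is an obstruction, then every edge-disjoint pair satisfies

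$$\sum_{e\in E\setminus E(H)}x_e\ge1. \tag{1}$$

We use only the classical planar obstructions (see [19]).

**Lemma 2** *Let $H$ have maximum degree three and be drawn without crossings in a rectangle. Suppose that the terminals have degree one and lie on the boundary in the cyclic order $s_1,s_2,t_1,t_2$. Then $H$ is an obstruction.*

*Proof* The two paths of a pair share a node by the Jordan curve theorem. This node is not a terminal, and each path uses two of its at most three edges. So the paths share an edge. □

We now build one such graph for each integer $q\ge2$. Put $r=q^2$. We first describe a family of drawings of two curves, and then superimpose them.

**Steps and levels.** Consider the *lower line* at height $-1$ and the *upper line* at height $1$. On each of them place *joints* at the abscissas $5a$, for $a=0,\dots,2r^2+1$. Then move the first upper joint from $(0,1)$ to $(0,-2)$.

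*Step $a$* of a line connects its joints number $a$ and $a+1$. There are $T=2(2r^2+1)$ steps in total.

Put $\varepsilon_j=(-1)^j$. *Level $0$* consists of step $0$ of the upper line. For $1\le j\le2r$, *level $j$* consists of the $r$ steps numbered $(j-1)r+1,\dots,jr$ on the line of height $\varepsilon_j$.

**States.** A step can be in the following states.

- *Straight*, allowed except at level $0$. The step is drawn as the segment between its joints.
- *Jump*. The step is not drawn.
- *Detour*. Let $a$ be a step of level $j$, with $1\le j<2r$. It has one detour for each step $a^-$ of level $j-1$ and each step $a^+$ of level $j+1$. Writing $\varepsilon=\varepsilon_j$, this detour is the polygonal arc through
$$\begin{gathered}(5a,\varepsilon),\ (5a+1,\varepsilon),\ (5a^-+3,-\varepsilon),\ (5a^-+3,-2\varepsilon),\\ (5a^++2,-2\varepsilon),\ (5a^++2,-\varepsilon),\ (5a+4,\varepsilon),\ (5a+5,\varepsilon).\end{gathered}$$
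The step of level $0$ has one detour for each step $a^+$ of level $1$, passing through
$$(0,-2),\ (5a^++2,-2),\ (5a^++2,-1),\ (4,1),\ (5,1).$$

Thus a detour crosses the other line at $a^-$, runs along its far side, and comes back at $a^+$.

**Configurations.** A *list* is a sequence $\mathbf a=(a_0,\dots,a_{2r})$ in which $a_j$ is a step of level $j$. For $1\le i\le2r$, let $z(\mathbf a,i)$ be the following assignment of states.

- For $j<i$, step $a_j$ takes the detour determined by its neighbours in the list.
- Step $a_i$ is a jump.
- All other steps are straight.

A *configuration* is an assignment obtained from some $z(\mathbf a,i)$ by turning any set of steps into jumps. We write $z_e$ for the state of step $e$ in a configuration $z$, and $N(z)$ for its number of jumps.

**Lemma 3** *In a configuration, all arcs are simple, and the arcs of two different steps meet only at a common joint.*

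*Proof* Turning a step into a jump removes an arc, so it suffices to consider $z(\mathbf a,i)$. We examine the strip between the two lines, the lines themselves, and the outside.

Inside the strip, every segment of a detour is one of the following:

- $\alpha_j$, from $(5a_j+3,\varepsilon_j)$ to $(5a_{j+1}+1,-\varepsilon_j)$, which belongs to the detour of level $j+1$;
- $\alpha'_j$, from $(5a_j+4,\varepsilon_j)$ to $(5a_{j+1}+2,-\varepsilon_j)$, which belongs to the detour of level $j$.

On both lines, the ends of $\alpha_0,\alpha_0',\alpha_1,\alpha_1',\dots$ have strictly increasing abscissas. These segments are therefore pairwise disjoint.

On the line of height $\varepsilon_j$, within step $a_j$, the detour of level $j$ occupies at most $[5a_j,5a_j+1]\cup[5a_j+4,5a_j+5]$. The two neighbouring detours pass at $5a_j+2$ and $5a_j+3$. Only the steps $a_0,\dots,a_i$ are met in this way, and none of them is straight.

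Outside the strip, the detour of level $j$ lies on the side $-\varepsilon_j$, between the abscissas $5a_{j-1}+3$ (or $0$ if $j=0$) and $5a_{j+1}+2$. The next detour on that side starts at $5a_{j+1}+3$. □

**Superimposing the drawings.** Put $w=1024\,T^2q^3$ and $[w]=\{1,\dots,w\}$. The graph $H_q$ is built in five stages.

1. Every arc starts and ends with a horizontal piece, of length at least $1$ and directed to the right. Remove half a unit at both ends. Replace the rest by $w$ parallel *copies*, at distances $p\eta$ on its left for $p\in[w]$, where $\eta>0$ is small. For a step $e$ and an index $p$, the $p$-th copies of all arcs of $e$ have the same two ends. Connect these ends to the two joints of $e$ by straight *access edges*.

2. By Lemma 3, for small $\eta$ the copies of the arcs in any one configuration are pairwise disjoint. Moreover, copies meet access edges only at their own ends. Perturb the bends slightly, keeping these properties, so that no two copies share a segment. Make every intersection point a node.

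3. Attach pendant terminals $s_1,t_1$ to the first and last upper joints, and $s_2,t_2$ to the first and last lower joints. Draw these four edges horizontally, out to the boundary of an enclosing rectangle. On the left side $s_2$ is above $s_1$, and on the right side $t_1$ is above $t_2$.

4. Replace each node of degree more than three by a tree of maximum degree three, drawn in a small disc. Each copy becomes a path between two access edges, which we call a *route*. Disjoint copies give node-disjoint routes. Every route has an edge used by no other route. Subdivide these edges so that all routes have the same number $\ell$ of nodes.

5. For each step $e$ and each $p\in[w]$, add a new connected component that is a path on $\ell$ nodes. This is the route of the jump state.

Let $U$ consist of the terminals and the nodes that come from joints, and let $W$ be the set of all other nodes. Write $\gamma(e,\zeta,p)\in W^\ell$ for the route of step $e$, state $\zeta$ and index $p$. Let $u(e,p)$ and $u'(e,p)$ be the ends in $U$ of the corresponding access edges.

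**Proposition 2** *The graph $H_q$ is an obstruction with $q^{O(1)}$ nodes, and it has the following properties.*

1. *For every configuration $z$, the $Tw$ routes $\gamma(e,z_e,p)$ are pairwise node-disjoint.*
2. *If $\zeta$ is not a jump, the first node of $\gamma(e,\zeta,p)$ is adjacent to $u(e,p)$ and its last node is adjacent to $u'(e,p)$. If $\zeta$ is a jump, neither adjacency holds.*

*Proof* Lemma 2 shows that $H_q$ is an obstruction. There are $q^{O(1)}$ copies, each with a bounded number of segments. So there are $q^{O(1)}$ intersection points, and stages 4 and 5 increase the size polynomially. Both properties hold by construction. □

## 5 The 2 edge-disjoint paths polyhedron

Let $S_n^\rho$ be the matrix whose rows are the obstructions $H\subseteq G$, whose columns are the node-disjoint pairs $P$, and whose entries are

$$S_n^\rho(H,P)=|E(P)\setminus E(H)|-1/\rho .$$

By (1), these entries are non-negative for $\rho\ge1$.

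Subsection 5.1 selects a submatrix of $S_n^\rho$. Subsection 5.2 shows that rank-one matrices behave on it like sums of functions of at most $q$ steps. Subsection 5.3 gives an inequality satisfied by all such sums, and Subsection 5.4 concludes.

### 5.1 Random labellings

Let $M=|W|^2$ and $n_q=|U|+M$. Suppose that $n\ge n_q$, and regard $U$ and $[M]$ as disjoint sets of nodes of $G$.

A *labelling* is a map $\lambda:W\to[M]$. If $\lambda$ is injective, renaming the nodes of $W$ turns $H_q$ into an obstruction $H_\lambda\subseteq G$. A uniformly random labelling is injective with some probability $\pi\ge1/2$.

Let $\Omega=[w]\times[M]^\ell$. A *code* $b\in\Omega^T$ has one entry $b_e=(p_e,y_e)$ for each step $e$. If its $T\ell$ labels are distinct, it defines a node-disjoint pair $P_b$ as follows.

- In step $e$, go from $u(e,p_e)$ through the nodes listed in $y_e$ to $u'(e,p_e)$.
- At each joint, follow the tree that replaces the joint. At the four extreme joints, continue to the terminal.

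Given a configuration $z$, choose $\lambda$ and $p=(p_e)$ independently and uniformly, and define the random code $b^z$ by

$$b^z_e=\bigl(p_e,\ \lambda(\gamma(e,z_e,p_e))\bigr).$$

By Proposition 2, $b^z$ is uniformly distributed on $\Omega^T$, whatever $z$ is. If $\lambda$ is injective, then $P_{b^z}$ is defined and has exactly two edges outside $H_\lambda$ for each jump. In that case,

$$S_n^\rho(H_\lambda,P_{b^z})=2N(z)-1/\rho . \tag{2}$$

### 5.2 Reduction to conditions on few steps

A *$q$-condition* prescribes the states of at most $q$ steps. A *$q$-junta* is a non-negative combination of indicator functions of $q$-conditions, viewed as a function on configurations.

For a random variable $D$, put $\|D\|_q=(\mathbb E|D|^q)^{1/q}$. We need the following standard estimate. If $D_1,\dots,D_w$ are independent and have mean zero, conditionally on some other random variables, then

$$\Bigl\|\frac1w\sum_{p=1}^wD_p\Bigr\|_q\le2\sqrt{q/w}\ \max_p\|D_p\|_q . \tag{3}$$

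Indeed, symmetrization and Khintchine's inequality give $\|\sum D_p\|_q\le2\sqrt q\,\|(\sum D_p^2)^{1/2}\|_q$. The triangle inequality for $\|\cdot\|_{q/2}$ then gives (3).

Let $I$ be a set of steps. A function $g:\Omega^I\to\mathbb R_+$ is *spread* if, under the uniform distribution, $\mathbb Eg=1$ and $\mathbb E[g\mid b_S]\le2^{|S|}$ for all $S\subseteq I$ and all values of $b_S$.

**Lemma 4** *Let $g$ be spread, let $z$ be a configuration, and put $F(\lambda)=\mathbb E_p\,g(b^z_I)$. Then $\|F-1\|_q\le1/(2q)$.*

*Proof* For $S\subseteq I$, define

$$G_S(p_S,y_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\ \mathbb E[g\mid p_S,y_{S'}] .$$

Each conditional expectation lies in $[0,2^{|S|}]$, so $|G_S|\le4^{|S|}$. For every $e\in S$, averaging $G_S$ over $y_e$ with all other arguments fixed gives zero. Also $G_\emptyset=1$.

Expand $g$ by inclusion–exclusion in the variables $y_e$, substitute $b^z$, and average over $p$. This gives

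$$F=\sum_{S\subseteq I}F_S,\qquad\text{where } F_S(\lambda)=\mathbb E_p\,G_S(b^z_S).$$

Write $S=\{e_1,\dots,e_s\}$. Let $D(p_1,\dots,p_t)$ be the average of $G_S(b_S^z)$ over the indices of $e_{t+1},\dots,e_s$, when those of $e_1,\dots,e_t$ are fixed to $p_1,\dots,p_t$. It is a function of $\lambda$, and

$$D(p_1,\dots,p_{t-1})=\frac1w\sum_{p\in[w]}D(p_1,\dots,p_{t-1},p).$$

Condition on all labels outside the $w$ routes $\gamma(e_t,z_{e_t},p)$. By Proposition 2, the $w$ terms of this sum then depend on disjoint sets of labels, and each has mean zero. Applying (3) for $t=s,\dots,1$ yields

$$\|F_S\|_q\le\bigl(8\sqrt{q/w}\bigr)^{|S|}=(4Tq)^{-|S|}.$$

Hence $\|F-1\|_q\le\bigl(1+\frac1{4Tq}\bigr)^T-1\le\frac1{2q}$. □

**Lemma 5** *Let $A:[M]^W\to[0,1]$ and $B:\Omega^T\to[0,1]$. There is a $q$-junta $h$ such that every configuration $z$ satisfies*

$$\bigl|\,\mathbb E[A(\lambda)B(b^z)]-h(z)\bigr|\le h(z)/q+2^{1-q}.$$

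*Proof* We first split $B$ into pieces. Start with $B'=B$, and repeat the following operation while $\mathbb EB'>2^{-q}$.

Choose a largest set $J$ of steps for which some value $\beta$ satisfies

$$\mathbb E[B'\mid b_J=\beta]\ge2^{|J|}\,\mathbb EB' .$$

The empty set qualifies, and $|J|\le q$ because $B'\le1$. Remove from $B'$ the piece $B'\cdot\mathbf 1[b_J=\beta]$. Let $m$ be the mean of this piece, and let $I$ be the complement of $J$. By the maximality of $J$, the function

$$g(b_I)=B'(\beta,b_I)\,/\,\mathbb E[B'\mid b_J=\beta]$$

is spread.

The support of $B'$ shrinks each time, so the process ends. Since $b^z$ is uniform, the final $B'$ contributes at most $2^{-q}$ to $\mathbb E[A(\lambda)B(b^z)]$.

Now consider one piece, and let $F$ be as in Lemma 4. The contribution of the piece is $m\,\mathbb E[A(\lambda)F(\lambda)\mid b^z_J=\beta]$. We compare it with

$$h'(z)=m\,\mathbb E[A(\lambda)\mid b^z_J=\beta].$$

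This function is non-negative and depends only on the states of the steps in $J$, so it is a $q$-junta.

The function $F$ depends only on labels of routes of steps in $I$. These routes are disjoint from those of the steps in $J$, so $F$ is independent of the event $b_J^z=\beta$. The contribution of the piece therefore differs from $h'(z)$ by at most

$$\frac{h'(z)}q+m\,\mathbb E\bigl[\,|F-1|\cdot\mathbf 1[\,|F-1|>1/q\,]\,\bigr]\ \le\ \frac{h'(z)}q+m\,q^{q-1}\|F-1\|_q^q\ \le\ \frac{h'(z)}q+m\,2^{-q}.$$

The means $m$ of the pieces sum to at most $1$. It remains to take for $h$ the sum of the functions $h'$. □

### 5.3 An inequality for juntas

Choose a list $\mathbf a$, an index $i\in\{1,\dots,r\}$ and an index $j\in\{r+1,\dots,2r\}$, independently and uniformly. We define four random configurations.

- $Z_0$ is $z(\mathbf a,i)$ with step $a_j$ turned into a jump.
- $Z_1=z(\mathbf a,i)$.
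- $Z_2=z(\mathbf a,j)$.
- $Z_3$ is $z(\mathbf a,2r)$ with each of $a_1,\dots,a_{2r-1}$ turned into a jump independently with probability $1/q$.

Their numbers of jumps satisfy

$$N(Z_0)=2,\qquad N(Z_1)=N(Z_2)=1,\qquad \mathbb EN(Z_3)\le1+2q .$$

The idea is as follows. A condition that misses the second jump of $Z_0$ cannot rule out $Z_1$. A condition that misses the first jump can hardly tell that the list stopped there, so it cannot rule out $Z_2$. A condition that sees both jumps is much more likely under $Z_3$.

**Lemma 6** *Every $q$-junta $h$ satisfies*

$$\Bigl(1-\frac1q\Bigr)\mathbb Eh(Z_0)\ \le\ \mathbb Eh(Z_1)+\mathbb Eh(Z_2)+\frac4{q^2}\,\mathbb Eh(Z_3).$$

*Proof* By linearity, we may assume that $h$ is the indicator of a $q$-condition $C$ that $Z_0$ satisfies with positive probability.

Call the list *clear* if $C$ mentions no step $a_l$ with $l>i$ and $l\ne j$. Given $i$ and $j$, the configuration $Z_0$ is independent of these steps. Each of them is uniform in a level of $r$ steps, and $C$ mentions at most $q$ steps in total. Hence, given that $Z_0$ satisfies $C$, the list is clear with probability at least $1-q/r=1-1/q$.

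It therefore suffices to bound the probability of the event $\mathcal E$ that $Z_0$ satisfies $C$ and the list is clear. We distinguish three cases.

1. *$C$ prescribes no jump in levels $r+1,\dots,2r$.* On $\mathcal E$, the step $a_j$ is not mentioned by $C$. Since $Z_0$ and $Z_1$ agree elsewhere, $Z_1$ satisfies $C$. Thus $\Pr[\mathcal E]\le\mathbb Eh(Z_1)$.

2. *$C$ prescribes no jump in levels $1,\dots,r$.* On $\mathcal E$, none of $a_i,\dots,a_{j-1}$ is mentioned by $C$. Since $Z_0$ and $Z_2$ agree elsewhere, $Z_2$ satisfies $C$. Thus $\Pr[\mathcal E]\le\mathbb Eh(Z_2)$.

3. *$C$ prescribes a jump in both ranges.* These two jumps determine $i$ and $j$. So $\Pr[\mathcal E]=\theta/r^2$, where $\theta$ is the probability that the list makes $\mathcal E$ occur for these two values.

   Fix such a list. Then $Z_3$ satisfies $C$ provided that $a_i$ and $a_j$ are jumps and no step $a_l$ with $l<i$ that is mentioned by $C$ is turned into a jump. This has probability at least $q^{-2}(1-1/q)^q\ge1/(4q^2)$. Hence $\mathbb Eh(Z_3)\ge\theta/(4q^2)$. Since $r=q^2$, we get $\Pr[\mathcal E]\le4q^{-2}\,\mathbb Eh(Z_3)$. □

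### 5.4 The lower bound

**Proposition 3** *If $n\ge n_q$ and $1\le\rho\le q/100$, then $\mathrm{rk}_+(S_n^\rho)\ge2^q/(4nq)$.*

*Proof* Let $R=\mathrm{rk}_+(S^\rho_n)$, and suppose that $R<2^q/(4nq)$. The entries of the matrix are at most $n$, and hence so are those of each rank-one term. We can therefore write

$$S_n^\rho(H_\lambda,P_b)=n\sum_{k=1}^RA_k(\lambda)B_k(b),$$

where $A_k$ and $B_k$ take values in $[0,1]$. Extend these functions by zero to non-injective labellings and to codes with a repeated label.

Put $f(z)=2N(z)-1/\rho$. By (2), every configuration satisfies

$$f(z)=\frac n\pi\sum_{k=1}^R\mathbb E[A_k(\lambda)B_k(b^z)] .$$

Apply Lemma 5 to each term and use $\pi\ge1/2$. We obtain a $q$-junta $h$ with

$$|f-h|\le h/q+4nR\,2^{-q}\le(h+1)/q .$$

Solving for $h$ gives

$$f-\frac{f+1}q\ \le\ h\ \le\ f+\frac{2(f+1)}q .$$

In particular, $h\le2f+1\le4N+1$. For the four random configurations, these bounds give

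$$\begin{aligned}(1-1/q)\,\mathbb Eh(Z_0)&\ge4-1/\rho-14/q,\\ \mathbb Eh(Z_1)+\mathbb Eh(Z_2)&\le4-2/\rho+12/q,\\ \mathbb Eh(Z_3)&\le5+8q\le11q .\end{aligned}$$

Lemma 6 now implies $1/\rho\le70/q$, which contradicts $\rho\le q/100$. □

**Theorem 1** *There is an absolute constant $\kappa>0$ such that, for all sufficiently large $n$ and all $1\le\rho\le n^\kappa$,*

$$\mathrm{rk}_+(S_n^\rho)\ge2^{n^\kappa}+1 .$$

*Consequently, every $\rho$-formulation of the two disjoint paths problem in the complete graph on $n$ nodes has size at least $2^{n^\kappa}$.*

*Proof* By Proposition 2, there is an absolute constant $k$ such that $n_q\le q^k$ for all $q\ge2$. Take $q=\lfloor n^{1/k}\rfloor$ and $\kappa=1/(2k)$. For large $n$, Proposition 3 applies and gives the bound on the rank.

Now let $Q$ be the projection of a $\rho$-formulation, and let $H$ be an obstruction. Give cost $0$ to the edges of $H$ and cost $1$ to all others. By (1), the inequality $\sum_{e\notin E(H)}x_e\ge1/\rho$ is valid for $Q$. Since $Q$ contains all node-disjoint pairs, Lemma 1 gives the bound on the size. □

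## 6 The K edge-disjoint L-paths polyhedron

We return to a common origin and destination. The pairing of the terminals is now enforced by the hop limit.

**Theorem 2** *Fix $K\ge2$ and $1\le\sigma<K$, and let $\kappa$ be as in Theorem 1. For all sufficiently large $L$, all $n\ge KL$ and all $1\le\rho\le L^{\kappa/3}$, every $(\sigma,\rho)$-formulation of the $K$ edge-disjoint $L$-paths problem in the complete graph on $n$ nodes has size at least $2^{L^{\kappa/3}}$.*

*Proof* Put $n'=\lfloor\sqrt L\rfloor$ and $D=L-2n'$. For large $L$ we have $KD>\sigma L$.

Inside $G$, choose $K-1$ disjoint cliques $G_1,\dots,G_{K-1}$ of $n'$ nodes each, avoiding $o$ and $d$. Let $s_1^i,t_1^i,s_2^i,t_2^i$ be the terminals of $G_i$. Select the edges $\{o,s_2^i\}$ and $\{t_1^i,d\}$ for all $i$. Select also $K$ paths of $D$ edges each, whose inner nodes are new and distinct:

- $\Lambda_1$, from $o$ to $s_1^1$;
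- $\Lambda_{i+1}$, from $t_2^i$ to $s_1^{i+1}$, for $1\le i\le K-2$;
- $\Lambda_K$, from $t_2^{K-1}$ to $d$.

This uses at most $KL$ nodes.

*Feasible solutions.* Let $P$ be a node-disjoint pair in the complete graph on $n'$ nodes. Let $P^*$ consist of one copy of $P$ in each clique, together with all selected edges and paths. Then $P^*$ is a union of $K$ internally node-disjoint $o$–$d$ paths. Each of them contains exactly one $\Lambda_i$ and at most $2n'$ other edges. So $P^*$ is feasible for the hop limit $L$.

*Valid inequalities.* Let $H$ be an obstruction on $n'$ nodes. Let $H^*$ consist of one copy of $H$ in each clique, together with all selected edges and paths. We claim that among any $K$ edge-disjoint $o$–$d$ paths in $H^*$, one has more than $\sigma L$ edges.

Orient the paths from $o$ to $d$. Both $o$ and $d$ have degree $K$ in $H^*$, so all their edges are used. Exactly four edges of $H^*$ have one end in $G_i$.

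Suppose that $\Lambda_i$ is traversed towards $G_i$, which holds for $i=1$. Then $G_i$ is entered at $s_1^i$ and at $s_2^i$. It must be left at $t_1^i$ and at $t_2^i$, so $\Lambda_{i+1}$ is traversed away from $G_i$. Since $H$ is an obstruction, the path that enters at $s_1^i$ cannot leave at $t_1^i$. It therefore continues along $\Lambda_{i+1}$.

By induction, one path contains all of $\Lambda_1,\dots,\Lambda_K$. It has at least $KD>\sigma L$ edges, which proves the claim.

By the claim, the projection of any $(\sigma,\rho)$-formulation satisfies

$$\sum_{e\notin E(H^*)}x_e\ge1/\rho .$$

*The slack matrix.* The slack of this inequality at $P^*$ is

$$(K-1)\,|E(P)\setminus E(H)|-1/\rho=(K-1)\,S_{n'}^{(K-1)\rho}(H,P).$$

For large $L$, we have $(K-1)\rho\le(n')^\kappa$. By Lemma 1 and Theorem 1, the size of the formulation is at least $2^{(n')^\kappa}\ge2^{L^{\kappa/3}}$. □

The solutions $P^*$ are internally node-disjoint, and the inequalities hold for all edge-disjoint solutions. Theorem 2 therefore also holds for the node-disjoint version of the problem.

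## 7 Conclusion

For fixed $K\ge2$, complete undirected graphs and non-negative costs, we have located the smallest hop stretch that a compact, cost-independent linear formulation can achieve with a constant gap. Every stretch above $K$ is achieved by a plain flow model. Every stretch below $K$ requires $2^{L^{\Omega(1)}}$ inequalities when $L$ is large and $n\ge KL$.

The compact description of [4] for $K=2$ and $L=3$ thus has no counterpart for general $L$, even in approximate form. No addition of polynomially many variables and inequalities to the layered model can change this. The obstacle is already present in the shortest two disjoint paths problem, which is solvable in polynomial time.

Three questions remain open. Our results do not decide whether a compact formulation with a constant gap exists at stretch exactly $K$. We have made no attempt to optimize the exponent $\kappa$. Finally, the proof applies only to linear programs, and it would be interesting to know whether compact semidefinite formulations can achieve a stretch below $K$.
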